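# The Value of a Prize Tuple in Heterogeneous All-Pay Contests with Power Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Kanhere, Das and Tan maximize a crowdsourcer's profit with a *prize tuple*, which gives each of $n$ contestants his own effort-dependent prize function. We ask how far the number of functions can be reduced. We consider risk-neutral agents with independent types and effort cost $b^d$, $d>1$, nonnegative right-continuous prize functions, and the crowdsourcer's preferred equilibrium. For each $d$, a single function earns a constant fraction of the first-best profit, for all $n$ and all priors. The fraction exceeds 24% when $d\ge2$. As $d\to1$, the worst-case factor by which a tuple beats a single function is $(1+o(1))\ln\frac1{d-1}$, and our construction attains it. For fixed $k\le n$, the fraction of the tuple's profit that $k$ functions can guarantee tends to exactly $k/n$ as $d\to1$. In that worst case, sharing functions does no better than excluding $n-k$ contestants.

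## I. Introduction

A crowdsourcing campaign draws on users of unequal ability, and its organizer often knows something about each of them. Luo, Kanhere, Das and Tan [1] showed how to use this knowledge in an all-pay contest. The highest effort wins, and if agent $i$ wins with effort $b$, he receives $Z_i(b)$. They derived the optimal tuple $\langle Z_1,\dots,Z_n\rangle$. They also found that it induces *strategy autonomy* (SA): no agent's strategy depends on the priors of his rivals.

A tuple pays different people different amounts for the same winning work. A platform may be obliged to post one prize function, or one for each of a few tiers of users. In [1] the tuple is compared only with fixed prizes, which leaves open how much of its advantage comes from personalization. The apparent obstacle is that a shared function leads back to an asymmetric $n$-player all-pay auction, whose equilibria are rarely explicit.

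We study this question for the costs $b^d$, a family that contains the quadratic case study of [1]. Prize functions are nonnegative and right-continuous, and the principal selects the equilibrium. Let $\rho_{n,k}(d)$ be the worst-case ratio between the optimal profits with $n$ functions and with $k$ functions.

The **first contribution** is a construction with one function. Its loss is bounded independently of $n$ and of the priors, by a factor below $4.13$ when $d\ge2$. It also keeps SA up to one common scalar (Theorem 1).

The **second contribution** is a matching lower bound for nearly linear costs (Theorem 2). As $d\to1$,
$$\sup_n\rho_{n,1}(d)=\ln\tfrac1{d-1}+O\big(\ln\ln\tfrac1{d-1}\big).$$
This unbounded loss is specific to the contest format, since an anonymous piece rate never loses more than a factor $e$.

The **third contribution** is that no entry of the tuple can be spared in the worst case. For fixed $n$ and $k$, we have $\rho_{n,k}(d)\to n/k$ as $d\to1$ (Theorem 3). The example consists of almost identical agents. Together with Theorem 1, it also gives, uniformly in $n$ and $d$,
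$$\rho_{n,1}(d)=\Theta\big(\min\{n,\ \ln(2+\tfrac1{d-1})\}\big).$$

Section II discusses earlier work and Section III sets up the model. Section IV contains the proofs, Section V treats quadratic costs, and Section VI concludes.

## II. Related Work

### A. Effort-dependent prizes

Kaplan et al. [2] analyzed all-pay auctions with variable rewards, and Cohen, Kaplan and Sela [3] optimized the reward for symmetric agents. The closest work is [1], which treats heterogeneous priors and provides our benchmark. Pérez-Castrillo and Wettstein [4] give conditions under which contestant-dependent rewards help even when contestants are ex ante identical. For fixed prizes and many heterogeneous agents, see Parreiras and Rubinchik [5].

Writing a winning probability as the product of all bid distributions divided by the bidder's own is a standard step for asymmetric auctions. We use it to design the prize. To our knowledge, no earlier work bounds the ratio between a tuple and a shared prize function in this contest.

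### B. Anonymity and simple mechanisms

The cost of anonymity has been studied for dominant-strategy auctions [6], and recently for multi-agent contracts with hidden actions [7], [8]. Deb and Pai [9] show that symmetric auctions can discriminate extensively when payments depend on the whole bid profile. A prize function depends only on the winner's effort, so their constructions are unavailable here.

Bergemann, Heumann and Morris [10] prove sharp guarantees for constant mark-ups under constant-elasticity costs, in both selling and procurement, with Pareto priors as the extremal case. Our piece-rate comparison and our choice of harmonic and Pareto populations follow that line of work. The randomly shifted geometric grid in Theorem 1 is also a familiar device [11]. The new ingredient in our lower bounds is the constraint that competition places on two agents who share a prize function.

## III. The Model

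There are $n$ risk-neutral agents with independent, bounded, private types. As in [1], type $v$ values a prize $Z$ at $h(v)Z$, and the prize costs the principal $h(\lambda)Z$. Effort $b\ge0$ costs $b^d$, where $d>1$. We measure prizes in the principal's units and put $\theta=h(\lambda)/h(v)$. An agent who wins with probability $q$ then maximizes
$$qZ_i(b)-\theta b^d .$$
The highest effort wins, ties are broken uniformly, and zero effort earns nothing. Profit is expected total effort minus the expected prize.

We describe the prior of agent $i$ by a nonincreasing, right-continuous function $\theta_i:(0,1)\to(0,\infty]$, bounded away from zero. His type is $\theta_i(x)$, where the *rank* $x$ is uniform on $(0,1)$. Type $\theta=\infty$ exerts no effort.

A smaller $\theta$ never chooses a smaller effort. Hence an equilibrium strategy, pure or mixed, can be written as a nondecreasing function $b_i(x)$ that is a best response for almost every $x$. Within an atom of the prior, the rank supplies the randomization. Let $G_i$ be the c.d.f. of this effort, and let $w_i(x)$ be the expected prize of rank $x$, which is also nondecreasing. The agent's utility and his contribution to profit are
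$$U_i(x)=w_i(x)-\theta_i(x)b_i(x)^d,\qquad \pi_i=\int_0^1(b_i-w_i)\,dx .$$

**Definition 1.** A *prize function* is a right-continuous map $Z:(0,\infty)\to[0,\infty)$. A *$k$-function contest* gives each agent one of $k$ prize functions, or excludes him by offering no prize. Let $\Pi_k$ be the supremum of profit over these contests and their equilibria. Put $\rho_{n,k}(d)=\sup\Pi_n/\Pi_k$, where the supremum is over priors that are not all concentrated at $\theta=\infty$.

Thus $\Pi_n$ is the profit of the best tuple. Our lower bounds on $\rho_{n,k}$ allow exclusion and cover every equilibrium. Our one-function construction excludes nobody.

**Notation.** Put
$$\epsilon=d-1,\qquad \kappa=\epsilon/d,\qquad L=\ln(1/\epsilon).$$
Type $\theta$ has efficient effort $s=(d\theta)^{-1/\epsilon}$, which yields surplus $\kappa s$. The first-best profit is $S=\sum_iS_i$, where $S_i=\kappa\int_0^1s_i(x)\,dx$. Since utilities are nonnegative, $\Pi_n\le S$.

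From $\theta b^d=\frac bd(b/s)^\epsilon\ge\frac bd\big(1+\epsilon\ln\frac bs\big)$ we obtain
$$b-\theta b^d\le\kappa b\ln(es/b)\le\kappa\min\{s,\,2\sqrt{bs}\}.\tag{1}$$
For comparison, dropping the contest and paying everyone $b/d$ for effort $b$ earns $d^{-1/\epsilon}S\ge S/e$ (cf. [10]).

## IV. Analysis

We begin by constructing equilibria under one prize function (Lemma 1) and bounding their profit (Theorem 1). We then derive the constraints that sharing imposes (Lemmas 2 and 3), and apply them to two crowds (Theorems 2 and 3).

### A. Equilibrium under one prize function

Suppose everyone faces $Z$ and no $G_j$ has an atom at a positive effort. Effort $b>0$ then brings agent $i$ the expected prize $K(b)/G_i(b)$, where $K=Z\prod_jG_j$. If we choose $K$ first, the equilibrium problem separates into $n$ single-agent problems.

A *kernel* is a continuous nondecreasing function $K$ on $[0,\infty)$ such that $0<K(b)\le b$ for $b>0$.

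**Lemma 1 (Decoupling).** *For every kernel $K$ and prior $\theta$, there is a bounded nondecreasing strategy $b(\cdot)$ with two properties. Its c.d.f. $G$ is positive and continuous on $(0,\infty)$. Each $b(x)$ maximizes $K(a)/G(a)-\theta(x)a^d$ over $a\ge0$, where the value at $a=0$ is zero.*

*These strategies, one for each agent, form an equilibrium under the continuous prize function*
$$Z=K\Big/\prod_jG_j ,\tag{2}$$
*and $w_i(x)=K(b_i(x))/x$.*

*Proof.* Fix $m$. Put $x_l=l/m$ and $\vartheta_l=\min\{\theta(x_l),m\}$, where $\theta(1)=\theta(1-)$. Set $t_m=\infty$ and $t_0=0$. For $l=m,\dots,1$, proceed as follows.

- Let $a_l$ maximize $K(a)/x_l-\vartheta_la^d$ over $0\le a\le t_l$. Call the maximum $u_l\ge0$, and put $E_l(a)=u_l+\vartheta_la^d$.
- If $l\ge2$, let $t_{l-1}$ be the least $a\ge0$ with $K(a)/x_{l-1}\ge E_l(a)$.

Then $t_{l-1}\le a_l\le t_l$. For $l\ge2$, the function $K/x_{l-1}$ lies below both $E_{l-1}$ and $E_l$ on $[0,t_{l-1}]$. It meets $E_{l-1}$ at $a_{l-1}$ and meets $E_l$ at $t_{l-1}$. Since $E_{l-1}-E_l$ is nondecreasing,
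$$E_{l-1}\le E_l\ \text{ on }[0,a_{l-1}],\qquad E_l\le E_{l-1}\ \text{ on }[t_{l-1},\infty).$$

Given $a>0$, choose $p$ with $t_{p-1}<a\le t_p$. Chaining these inequalities downward from $E_p$, and upward from $E_{p+1}$ if $p<m$, gives $K(a)/x_p\le E_l(a)$ for every $l$. Let $G^m$ be the c.d.f. of the strategy $b^m(x)=a_{\lceil mx\rceil}$. As $a_1,\dots,a_{p-1}<a$, we have $x_p\le G^m(a)+1/m$. Therefore
$$K(a)\le\big(G^m(a)+1/m\big)E_l(a)\qquad\text{for all }l.$$

The strategies $b^m$ are uniformly bounded, because $\vartheta_ma_m^d\le a_m$. By Helly's selection theorem, a subsequence converges pointwise to a strategy $b$. Its c.d.f. satisfies $G\ge\limsup G^m$ along that subsequence.

If $\theta(x)=\infty$, then $u_{\lceil mx\rceil}\ge0$ forces $b(x)=0$. Otherwise $u_{\lceil mx\rceil}$ tends to $U(x):=K(b(x))/x-\theta(x)b(x)^d\ge0$, and
$$K(a)\le G(a)\big(U(x)+\theta(x)a^d\big)\qquad\text{for all }a>0.\tag{3}$$
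In particular $G(a)>0$. (If all types are infinite, then $G=1$.)

Suppose $G$ has an atom at $a>0$. Choose $x\in(G(a-),G(a))$, so that $b(x)=a$. Taking the left limit at $a$ in (3) gives $K(a)\le G(a-)K(a)/x<K(a)$, a contradiction. Thus $G$ is continuous on $(0,\infty)$, and $G(b(x))=x$ whenever $b(x)>0$. Effort $b(x)$ therefore yields $U(x)$, which is optimal by (3).

Finally, under (2), effort $a>0$ gives agent $i$ the expected prize $Z(a)\prod_{j\ne i}G_j(a)=K(a)/G_i(a)$. ∎

### B. A profit guarantee

For $0<r<1$, define
$$\gamma(d,r)=\frac{(1-r)^{d/\epsilon}}{\ln(1/r)}\int_r^1\Big(1-\frac rx\Big)^{1/\epsilon}dx .$$

**Theorem 1.** *For all $d>1$, all $r\in(0,1)$, all $n$ and all priors,*
$$\Pi_1\ge\gamma(d,r)\,S .$$
*More precisely, for each $\gamma'<\gamma(d,r)$, one continuous prize function offered to everyone earns at least $\gamma'S$ in some equilibrium. In that equilibrium, each strategy depends on the priors only through the agent's own prior and one common scalar $\tau$.*

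*Proof.* Put $\alpha=(1-r)/d$ and fix $0<\eta<\min\{\kappa,1-r\}$. For $\tau>0$, consider the grid $g_j=\tau r^{-j}$, $j\in\mathbb Z$. Let $K$ equal $\alpha g_j$ on $[g_j,(1-\eta)g_{j+1}]$, and interpolate linearly between these intervals. This is a kernel. Apply Lemma 1, fix an agent, and drop his index. Write
$$P_j=1-G(g_{j-1}),\qquad Y=\sum_jg_jP_j<\infty .$$

*Effort.* No rank chooses an effort in $(g_{j-1},(1-\eta)g_j]$, because $g_{j-1}$ costs less and pays at least as much. Expected effort is therefore at least
$$(1-\eta)\sum_jg_j(P_j-P_{j+1})=(1-\eta)(1-r)Y .$$

*Prize.* On the ranks $G(g_{j-1})<x<G(g_j)$ we have $w(x)\le\alpha g_j/x$. Since $w$ is nondecreasing, it is at most $\alpha g_j/G(g_j)$ throughout this interval. These ranks therefore cost at most
$$\alpha g_j\big(1-G(g_{j-1})/G(g_j)\big)\le\alpha g_jP_j .$$
So the expected prize is at most $\alpha Y$, and
$$\pi\ge(1-r)(\kappa-\eta)Y.\tag{4}$$

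*A lower bound on $Y$.* Put $\xi(x)=\big((1-r)(1-r/x)_+\big)^{1/\epsilon}s(x)$. If $g_j<\xi(x)$, then $\theta(x)g_j^\epsilon<\alpha(1-r/x)$. Comparing $b(x)$ with the effort $g_j$ gives
$$K(b(x))/x\ge U(x)\ge\alpha g_j-\theta(x)g_j^d>K(g_{j-1})/x .$$
Hence $b(x)>g_{j-1}$. It follows that
$$Y\ge\int_0^1\sum_jg_j\mathbf 1[g_j<\xi(x)]\,dx .$$

Let $\ln\tau$ be uniform on $[0,\ln(1/r)]$. The right side then has mean $\int_0^1\xi\,dx/\ln(1/r)$. Both $s(x)$ and $(1-r/x)_+^{1/\epsilon}$ are nondecreasing. By Chebyshev's integral inequality, the integral of their product is at least the product of their integrals.

Thus (4) bounds each $\pi_i$ below by a function of $\tau$ whose mean is at least $(1-\eta/\kappa)\gamma(d,r)S_i$. Take $\eta$ small, sum over the agents, and choose a $\tau$ at which the sum is at least its mean. ∎

**Remark.** The prize function (2) depends on all the priors, as the tuple of [1] does. If $\tau$ is drawn publicly instead of being optimized, the strategies satisfy SA exactly, and the profit bound holds on average over the draw.

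The function $\gamma(d,r)$ increases with $d$, and $\gamma(2,1/16)>0.2422$. Hence
$$\rho_{n,1}(d)<4.13\qquad(d\ge2).\tag{5}$$
For small $\epsilon$, take $r=\epsilon/L$. Bernoulli's inequality gives $(1-r)^{d/\epsilon}\ge1-2/L$, and $(1-r/x)^{1/\epsilon}\ge1-1/(Lx)$ on $[1/L,1]$. Therefore
$$\rho_{n,1}(d)\le\frac{L+\ln L}{\big(1-\frac2L\big)\big(1-\frac{1+\ln L}L\big)}=L+O(\ln L).\tag{6}$$

### C. Constraints imposed by sharing

Fix any contest and equilibrium, and put $W_i(b)=Z_i(b)\prod_{j\ne i}G_j(b)$ for $b>0$. Effort $b$ earns an expected prize of at most $W_i(b)$. By right-continuity, efforts decreasing to $b$ earn $W_i(b)$ in the limit. So every rank $y$ that plays a best response satisfies
$$W_i(b)\le U_i(y)+\theta_i(y)b^d\quad(b>0),\qquad w_i(y)=W_i(b_i(y))\ \text{ if }b_i(y)>0.\tag{7}$$

**Lemma 2 (Sharing).** *Let the functions $\theta_i$ be finite and continuous. After a change on a null set of ranks, every equilibrium satisfies, for all $x,y\in(0,1)$,*
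$$U_i(x)\ge\max\{0,\ w_i(y)-\theta_i(x)b_i(y)^d\}.\tag{C1}$$
*If agents $i$ and $j$ share a prize function, then also*
$$x\,w_j(x)\le U_i(y)+\theta_i(y)b_j(x)^d,\tag{C2}$$
$$x\,w_j(x)\le y\big[U_i(y)+\theta_i(y)b_j(x)^d\big]\quad\text{whenever }b_i(y)>b_j(x).\tag{C3}$$

*Proof.* First consider ranks that play best responses. Condition (C1) is immediate. Put $b=b_j(x)$. If $b=0$, then $w_j(x)=0$ and the other conditions hold. Otherwise, sharing gives $G_jW_j=G_iW_i$. Since $G_j(b)\ge x$, (7) yields
$$x\,w_j(x)\le G_i(b)\big[U_i(y)+\theta_i(y)b^d\big].$$
Now $G_i(b)\le1$ always, and $G_i(b)\le y$ if $b_i(y)>b$.

All three conditions survive limits, because the hypothesis of (C3) is a strict inequality. Replacing $b_i$ and $w_i$ by their right limits along best-responding ranks extends the conditions to all ranks. ∎

**Remark.** If no effort distribution has an atom at a positive effort, as in the strictly monotone equilibria of [1], then (7) and Lemma 2 hold without right-continuity. We do not treat equilibria that combine atoms with prize functions that fail to be right-continuous.

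An *admissible profile* consists of a set of agents, a partition of that set into at most $k$ classes, and nonnegative nondecreasing functions $b_i,w_i$. These must satisfy (C1) for each agent, and (C2) and (C3) within each class. Let $\hat\Pi_k$ be the supremum of $\sum_i\pi_i$ over admissible profiles. Lemma 2 gives $\Pi_k\le\hat\Pi_k$. Deleting an agent preserves admissibility, so **we assume from now on that every agent in an admissible profile has $\pi_i>0$.**

The next lemma lets us work with simple priors while staying within the assumptions of [1].

**Lemma 3 (Benchmark and smoothing).** *Suppose each $\theta_i$ is Lipschitz and its virtual cost $\psi_i=\theta_i-(1-x)\theta_i'$ is nonincreasing. Put $V_i=\kappa\int_0^1(d\psi_i)^{-1/\epsilon}dx$. Then*
$$\rho_{n,k}(d)\ge\sum_iV_i\Big/\hat\Pi_k .$$
*This remains true if $\rho_{n,k}$ is defined using only priors with positive continuous densities on a common compact interval.*

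*Proof.* We use the construction of [1]. Take continuous, strictly increasing $b_i$ on $[0,1]$ with $b_i(0)=0$. Set
$$W_i(b_i(x))=\int_0^x\theta_i\,d(b_i^d),$$
keep $W_i$ constant beyond $b_i(1)$, and put $Z_i=W_i/\prod_{j\ne i}G_j$. Rank $x$ obtains $\int_0^y(\theta_i-\theta_i(x))\,d(b_i^d)$ by imitating rank $y$. This is largest at $y=x$, so we have an equilibrium. Integration by parts gives
$$\pi_i=\int_0^1b_i\,dx-\int_0^1(1-x)\theta_i\,d(b_i^d)=\int_0^1(b_i-\psi_ib_i^d)\,dx .\tag{8}$$
Approximating the bounded nondecreasing function $(d\psi_i)^{-1/\epsilon}$ by such $b_i$ shows that $\Pi_n\ge\sum_iV_i$.

Choose $[\theta_-,\theta_+]\subset(0,\infty)$ containing all types in its interior. Approximate each $\theta_i$ pointwise on $(0,1)$ by smooth maps $\theta_i^m$ of $[0,1]$ onto this interval, with negative derivative. These priors have the required form. The first expression in (8) is continuous under this approximation, so $\liminf_m\Pi_n(\theta^m)\ge\sum_iV_i$.

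It remains to show that $\limsup_m\hat\Pi_k(\theta^m)\le\hat\Pi_k(\theta)$. Take nearly optimal admissible profiles along a subsequence that attains the limit superior and has a fixed partition. Positive profit implies that $\int b_i^d$ is finite and
$$\theta_-\int b_i^d\le\int w_i\le\int b_i\le\Big(\int b_i^d\Big)^{1/d}.$$
All these integrals are therefore uniformly bounded. By Helly's theorem, a further subsequence converges pointwise on $(0,1)$, and its limit is admissible for $\theta$. The efforts are uniformly integrable because $d>1$, and Fatou's lemma applies to the prizes. So the limit profile earns at least the limit of the profits. ∎

### D. A matching lower bound for one function

Let $H_n=\sum_{i\le n}1/i$.

**Theorem 2.** *If $2n\epsilon\le1$, then*
$$\rho_{n,1}(d)\ge\frac{H_n}{1+2n\epsilon\ln\big(e^2/(2n\epsilon)\big)} .$$
*Consequently, $\sup_n\rho_{n,1}(d)=L+O(\ln L)$ as $d\to1$.*

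*Proof.* Let agent $i$ have the constant type $\theta_i=i^\epsilon/d$. Then $s_i=1/i$ and $V_i=\kappa/i$. Consider an admissible profile with one class. By (C1), each $U_i$ is constant. Put $\beta=2\epsilon\le1/n$.

By (1), an agent $i$ whose effort always stays below $\beta$ contributes at most $\kappa\beta\ln(e/(i\beta))$. Since $n!\ge(n/e)^n$, all such agents together contribute at most
$$\kappa n\beta\ln\big(e^2/(n\beta)\big).\tag{9}$$

If any other agent exists, let $j$ be the largest index whose effort reaches $\beta$. We claim that $\pi_i\le\kappa/j$ for every $i\le j$ in the profile. This is clear for $i=j$, so let $i<j$.

By (C2), $(x\theta_j-\theta_i)b_j(x)^d\le U_i$. Hence $B=b_j(1-)$ is finite. Moreover,
$$\bar w:=w_j(1-)\ge\theta_jB^d\ge\beta^d/d=2\kappa(2\epsilon)^\epsilon\ge\kappa .$$
Put $\Delta=U_i+\theta_iB^d-\bar w$. Then $\Delta\ge0$ by (C2), and
$$U_i\ge\Delta+(\theta_j-\theta_i)B^d .$$

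A rank of agent $i$ with effort $b\le B$ contributes
$$b-\theta_ib^d-U_i\le b-\theta_jb^d-\Delta\le\kappa/j-\Delta .$$
A rank $y$ with effort above $B$ contributes at most $\kappa-\Delta$. By (C3), such a rank satisfies $\bar w\le y(\bar w+\Delta)$. These ranks therefore have measure at most $\Delta/(\bar w+\Delta)\le\Delta/\kappa$. Thus
$$\pi_i\le\kappa/j+\kappa\cdot\Delta/\kappa-\Delta=\kappa/j ,$$
as claimed.

The agents $i\le j$ contribute at most $\kappa$ in total. Adding (9) and applying Lemma 3 proves the inequality. For $n=\lfloor1/(\epsilon L^2)\rfloor$ it gives $\rho_{n,1}(d)\ge L-2\ln L-o(1)$. The upper bound is (6). ∎

**Remark.** In this crowd, once a weak agent works appreciably, no stronger agent yields more than the weak agent's first-best surplus. A stronger agent can be induced to exceed the weak agent's top effort, but the rent required cancels the gain.

### E. Contests with $k$ functions

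**Theorem 3.** *There is an absolute constant $C$ such that, for $1<d<2$, $1\le k\le n$ and $0<\eta\le1/2$,*
$$\frac kn\le\frac1{\rho_{n,k}(d)}\le(1+C\eta)\frac kn+\frac{C\ln(k/\eta)}{L}.$$
*The left inequality holds for every $d>1$.*

*Proof.* For the left inequality, take any tuple and equilibrium. Keep the set $I$ of the $k$ most profitable agents and exclude the others. Give each $i\in I$ the right-continuous prize function $Z_i\prod_{j\notin I}G_j$. This leaves $W_i$ unchanged, and $W_i$ still bounds the expected prize of every deviation.

By (7) and uniform tie-breaking, at a best response $b>0$ either $W_i(b)=0$ or no rival has an atom at $b$. In both cases that effort still earns $W_i(b)$. The retained strategies thus form an equilibrium with unchanged contributions, and $\Pi_k\ge(k/n)\Pi_n$.

For the right inequality we may assume $\epsilon\le10^{-8}$, since otherwise it is trivial for large $C$.

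*The crowd.* Put
$$T=\epsilon^{-1/4},\qquad s(x)=\min\Big\{\frac1{1-x},\,T\Big\},\qquad\theta=\frac{s^{-\epsilon}}d,\qquad\delta=\frac{\eta\kappa}n ,$$
and let $\theta_i=\theta+i\delta$. Then $\theta\ge T^{-\epsilon}/d\ge1/2$ and $|\theta'|\le\epsilon T$. Also, $\theta'=0$ on $(1-1/T,1)$.

The virtual cost $\psi$ of $\theta$ equals $(1-x)^\epsilon$ below $1-1/T$ and $T^{-\epsilon}/d$ above it, so it is nonincreasing. Define
$$V=\kappa\int_0^1(d\psi)^{-1/\epsilon}dx=\kappa\big(1+d^{-1/\epsilon}\ln T\big).$$
We have $\psi_i=\psi+i\delta\le(1+2\eta\epsilon)\psi$ and $d^{1/\epsilon}\le e$. Hence
$$V_i\ge e^{-2\eta}V,\qquad V\ge\frac{\kappa L}{4e},\qquad\kappa\int_0^1s\,dx\le eV.\tag{10}$$

Fix an admissible profile. Write $\pi_i=\sigma_i-R_i$, where $\sigma_i=\int(b_i-\theta_ib_i^d)$ is the surplus and $R_i=\int U_i$ is the rent. For $y<x$, (C1) gives
$$\big(\theta(y)-\theta(x)\big)b_i(y)^d\le U_i(x)-U_i(y)\le\big(\theta(y)-\theta(x)\big)b_i(x)^d.\tag{11}$$
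So $U_i$ is locally Lipschitz, with $U_i'=|\theta'|b_i^d$ almost everywhere. In particular, it is nondecreasing and is constant near $1$. Also $R_i\ge\int(1-x)|\theta'|b_i^d$, which gives
$$\pi_i\le\int(b_i-\psi b_i^d)\le V.\tag{12}$$
Positive profit implies $(T^{-\epsilon}/d)\int b_i^d\le\int w_i\le\int b_i<\infty$. Jensen's inequality then gives $\int b_i\le eT$, and so
$$\int b_i^d\le6T.\tag{13}$$

Let $p_j$ be the measure of $\{x:b_j(x)\ge1\}$. Put $B_j=b_j(1-)$ and $z_j=p_jB_j$. We show that agent $j$ creates surplus at most logarithmic in $z_j$, while he forces a rent linear in $z_j$ to be paid to each stronger member of his class.

*Step 1: surplus.* We claim that
$$\sigma_j\le\kappa(8+\ln_+z_j),\tag{14}$$
where $\ln_+z=\ln\max\{1,z\}$. Put $t=1-x$. By (1), the integrand of $\sigma_j$ is at most $\kappa\min\{1/t,\,2\sqrt{b_j/t}\}$. On $t>p_j$ we have $b_j<1$, so this range contributes at most $4\kappa$. The range $t\le1/B_j$ also contributes at most $4\kappa$. The remaining range $1/B_j<t\le p_j$ contributes at most $\kappa\ln_+z_j$.

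*Step 2: rent.* If $i<j$ belong to the same class, we claim that
$$R_i\ge\tfrac12(j-i)\,\delta z_j.\tag{15}$$
We may assume $p_j>0$, so that $B_j\ge1$. Put $x_0=1-p_j$ and $D=U_i-U_j$. Let $D^*<\infty$ be the supremum of $D$ on $(x_0,1)$.

Condition (C2) with $y=x$ reads
$$D(x)\ge(j-i)\delta\,b_j(x)^d-(1-x)w_j(x).$$
The last term tends to zero as $x\to1$, because $w_j$ is nondecreasing and integrable. Hence $B_j$ is finite and
$$D^*\ge(j-i)\delta B_j>0.\tag{16}$$

Put $\zeta=3D^*$. We next show that
$$b_i(y)\le b_j(y+\zeta)\qquad\text{for }x_0<y<1-\zeta.\tag{17}$$
Suppose instead that $b_i(y)>b_j(x)$, where $x=y+\zeta$. By the left inequality in (11),
$$U_i(y)+\theta_i(y)b_j(x)^d\le U_i(x)+\theta_i(x)b_j(x)^d\le w_j(x)+D^* .$$
Then (C3) gives $\zeta w_j(x)\le D^*$. But $b_j(x)\ge1$ implies $w_j(x)\ge1/2$, a contradiction.

Let $J$ be the integral of $(b_i^d-b_j^d)_+$ over the possibly empty interval $(x_0,1-1/T)$. If $\zeta\le1/(2T)$, then (17) bounds the integrand by $b_j(y+\zeta)^d-b_j(y)^d$. Monotonicity and (13) then give
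$$J\le\zeta\,b_j\big(1-\tfrac1{2T}\big)^d\le12T^2\zeta .$$
If $\zeta>1/(2T)$, then (13) gives $J\le6T\le12T^2\zeta$ directly.

Since $D'=|\theta'|(b_i^d-b_j^d)$, the total increase of $D$ on $(x_0,1)$ is at most
$$\epsilon TJ\le36\epsilon T^3D^*=36\epsilon^{1/4}D^*\le D^*/2 .$$
Therefore $U_i(x_0+)\ge D(x_0+)\ge D^*/2$. As $U_i$ is nondecreasing, $R_i\ge p_jD^*/2$. Together with (16), this proves (15).

*Step 3: summation.* Let $i_1<\dots<i_m$ be a class. For each $l\ge2$, apply (15) to $i=i_{\lceil l/2\rceil}$ and $j=i_l$. Here $j-i\ge l/3$, and each agent serves as $i$ at most twice. Thus
$$\sum_{l=1}^mR_{i_l}\ge\frac\delta{12}\sum_{l=2}^ml\,z_{i_l}.$$
For the strongest agent, (10) and (12) give
$$\pi_{i_1}=(1-\eta)\pi_{i_1}+\eta(\sigma_{i_1}-R_{i_1})\le(1+2\eta)V-\eta R_{i_1}.$$
For the others, use $\pi_j\le\sigma_j-\eta R_j$ and (14). The class contributes at most
$$(1+2\eta)V+\kappa\sum_{l=2}^m\Big(8+\ln_+z_{i_l}-\frac{\eta^2l}{12n}z_{i_l}\Big).$$
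We have $\ln_+z-az\le\ln(1/a)$ for $0<a\le1$, and $m!\ge(m/e)^m$. So the contribution is at most
$$(1+2\eta)V+\kappa m\Big(9+\ln\frac{12n}{\eta^2m}\Big).$$
Finally, $m\ln(n/m)\le m\ln k+n/k$. Summing over at most $k$ classes gives
$$\hat\Pi_k\le(1+2\eta)kV+\kappa n\big(10+\ln(12k/\eta^2)\big).$$
Divide by $\sum_iV_i\ge ne^{-2\eta}V$, and apply (10) and Lemma 3. ∎

**Corollary 1.**

1. *As $d\to1$, we have $\rho_{n,k}(d)=(1-o(1))\,n/k$ whenever $(n/k)\ln(2k)=o(L)$. This includes all fixed $n$ and $k$.*
2. *For $1<d<2$, we have $\rho_{n,k}(d)=\Omega(\min\{n/k,\ L/\ln(2k)\})$. Guaranteeing a fixed fraction of $\Pi_n$ for all crowds therefore requires $(d-1)^{-\Omega(1)}$ functions as $d\to1$.*
3. *Uniformly over $n\ge1$ and $d>1$, we have $\rho_{n,1}(d)=\Theta(\min\{n,\ln(2+1/\epsilon)\})$.*

*Proof.* For the first claim, let $\eta$ tend to zero slowly enough in Theorem 3. For the second, take $\eta=1/2$. For the third, the lower bound follows from the second claim and $\rho_{n,1}\ge1$. The upper bound follows from $\rho_{n,1}\le n$, inequality (6), and the monotonicity of $\gamma$ in $d$. ∎

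**Remark.** In the crowd of Theorem 3, the agents' cost coefficients differ by at most $\eta\epsilon$ at every rank. This small advantage gives a stronger agent extra rent at his highest ranks. Step 2 shows that a shared prize function passes half of that rent down to much more likely ranks, where it becomes expensive.

## V. Case Study

We now take $d=2$, as in the case study of [1].

**Proposition 1.** $\ 2\le\sup_n\rho_{n,1}(2)<4.13$.

*Proof.* The upper bound follows from Theorem 1 with $r=1/16$. For the lower bound, take $\theta_i=i/2$, so that $\sum_iV_i=H_n/2$. Let $i_1<\dots<i_m$ be the agents of an admissible profile with one class, and put $B_l=\min\{b_{i_l}(1-),1/i_l\}$. Since $i_l\ge l$,
$$\pi_{i_l}\le B_l-\tfrac l2B_l^2-U_{i_l}.$$
Letting $x\to1$ in (C2) gives $U_{i_{l-1}}\ge U_{i_l}+B_l^2/2$. The total rent is therefore at least $\sum_l(l-1)B_l^2/2$. Hence the profit is at most
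$$\sum_l\Big(B_l-\frac{2l-1}2B_l^2\Big)\le\sum_{l=1}^n\frac1{2(2l-1)}=\frac{H_n}4+O(1).$$
Apply Lemma 3 and let $n\to\infty$. ∎

The staircase shape of the kernel matters. A more obvious choice is the linear kernel $K(b)=\alpha b$, which imitates a piece rate. For a known type $\theta$, the conditions of Lemma 1 are then met by
$$G(b)=\frac{2y}{1+y^2},\qquad y=\frac{2\theta b}\alpha\in[0,1].$$
Indeed, $K(b)/G(b)-\theta b^2$ equals $\alpha^2/(4\theta)$ for $0<y\le1$ and is smaller for $y>1$.

Integration shows that this equilibrium earns a share of about $0.614\alpha-1.142\alpha^2$ of the first best, which is below 8.3% for every $\alpha$. Competition spreads the agent's effort far below his top level. The staircase with ratio $16$ makes a step down unattractive to most ranks, and with a suitable shift it earns more than 24.2% for every crowd.

## VI. Conclusion

For power costs, the worst-case value of personalizing prizes is governed by the curvature of the cost. With a fixed exponent, one prize function keeps a constant share of the optimal profit however large and varied the crowd is. As costs become linear, the worst-case loss over all crowds grows like $\ln\frac1{d-1}$, with leading constant one. For a fixed number of agents, the share that $k$ functions guarantee falls to $k/n$.

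Two gaps remain. We have not determined the exact constant for quadratic costs. For general $k$ and $d$ near $1$, our bounds on $\sup_n\rho_{n,k}(d)$ are $\Omega(L/\ln(2k))$ and $O(L)$.

## References

[1] T. Luo, S. S. Kanhere, S. K. Das and H.-P. Tan, "Optimal prizes for all-pay contests in heterogeneous crowdsourcing," *Proc. IEEE MASS*, 2014, pp. 136–144. arXiv:1812.04848.

[2] T. Kaplan, I. Luski, A. Sela and D. Wettstein, "All-pay auctions with variable rewards," *Journal of Industrial Economics*, vol. 50, 2002.

[3] C. Cohen, T. R. Kaplan and A. Sela, "Optimal rewards in contests," *RAND Journal of Economics*, vol. 39, pp. 434–451, 2008.

[4] D. Pérez-Castrillo and D. Wettstein, "Discrimination in a model of contests with incomplete information about ability," *International Economic Review*, vol. 57, 2016.

[5] S. O. Parreiras and A. Rubinchik, "Contests with three or more heterogeneous agents," *Games and Economic Behavior*, vol. 68, 2010.

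[6] C. Tzamos and C. A. Wilkens, "The value of knowing your enemy," arXiv:1411.1379, 2014.

[7] J. Brustle, P. Dütting, S. Leonardi, T. Ponitka and M. Russo, "Anonymous contracts," arXiv:2602.12118, 2026.

[8] K. Ding, B. Li and A. Sun, "Multi-agent non-discriminatory contracts," arXiv:2601.16835, 2026.

[9] R. Deb and M. M. Pai, "Discrimination via symmetric auctions," *American Economic Journal: Microeconomics*, vol. 9, 2017.

[10] D. Bergemann, T. Heumann and S. Morris, "The optimality of constant mark-up pricing," arXiv:2301.13827, 2023.

[11] A. V. Goldberg and J. D. Hartline, "Competitiveness via consensus," *Proc. ACM-SIAM SODA*, 2003.
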